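\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{A Short Proof of the Regret Bounds for\\ Non-decomposable Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precision at $k$ (Prec@$k$) and partial AUC (pAUC) judge a predictor by the top of the ranking it produces, so they are not sums of per-point losses. Kar, Narasimhan and Jain showed that Follow-the-Regularized-Leader still has vanishing regret on convex surrogates of such measures. The main difficulty is to show that the change in loss caused by one new point is Lipschitz in the predictor. For Prec@$k$ they use a four-case lemma on sorted lists followed by an eight-case comparison of optimal labelings, and for pAUC they defer the proof. We replace this analysis by one identity for inserting an entry into a sum of largest entries. Together with a standard potential inequality, it gives a self-contained proof, about a page long, of the general regret theorem and both of its instances, with smaller constants. We also give short proofs of an online-to-batch bound and of the uniform convergence bounds behind their stochastic gradient method. None of the bounds depends on the dimension.
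\end{abstract}

\section{Introduction}
In screening and retrieval tasks, only the highest scoring items are ever acted upon. Performance measures such as Prec@$k$ and pAUC reflect this by attending to the top of the ranked list. They are \emph{non-decomposable}: whether a point matters depends on the scores of all the others.

Kar, Narasimhan and Jain \cite{KNJ14} brought such measures into online learning by charging the learner, in each round, the amount by which the new point changes the loss of the whole dataset. Their main result is that Follow-the-Regularized-Leader (FTRL) has low regret in this model. It consists of a bound for Lipschitz penalties (their Theorem~1) and its instances for Prec@$k$ (Lemmas~2 and~10) and pAUC (Theorem~3). Most of the work lies in the instances. A penalty is the difference of two losses that each involve the entire history, and one must show that nearly everything cancels.

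\subsection{Our Contributions}
We reprove this result in full, for the same algorithm, losses and adversarial streams (Theorems~\ref{thm:ftrl} and~\ref{thm:inst}). The original stability proof tracks four optimal labelings, for two predictors at two consecutive times. We instead compute the penalty as a function of a single predictor. Both surrogates are built from sums of largest entries, and inserting an entry $f$ changes such a sum by
\[
\max(f,\theta)\qquad\text{or}\qquad\max(f-\theta,0),
\]
where $\theta$ is a maximum of minima of the old entries. Which formula applies does not depend on the predictor, so the Lipschitz property can be read off. No two rankings are compared, and ties need no treatment. The same lemma covers pAUC, whose proof \cite{KNJ14} leaves to a full version. The whole argument is in Appendices~\ref{app:ftrl}--\ref{app:inst} and invokes no outside theorem.

The top-sum form also shortens the statistical analysis. We prove an online-to-batch bound without using uniform convergence (Theorem~\ref{thm:otb}). We also derive Theorems~7 and~8 of \cite{KNJ14}, which are respectively sketched and deferred there, from one sampling lemma (Theorem~\ref{thm:uc}). The regret proof uses neither addition. We do not treat the extensions to F-measure and G-mean that \cite{KNJ14} mentions.

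\subsection{Related Work}
The FTRL bound for Lipschitz penalties with convex partial sums is now standard \cite{LI22}. The proof in \cite{KNJ14} follows \cite{SJT12} and combines a be-the-leader induction with a bound on the distance between successive iterates. We telescope the optimal values instead. This is the known idea behind the Strong FTRL Lemma \cite{McM17,Ora19}, used here with a Lipschitz bound in place of a subgradient, and we claim no novelty for it.

Our simplification is in the stability step, for which we know of no earlier proof besides that of \cite{KNJ14}. The ingredients are classical: the include-or-exclude recurrence for subsets and the max--min formula for an order statistic. Lipschitz continuity of order statistics is the content of \cite[Lemma~2]{KNJ14} and is also used for batch pAUC optimization in \cite{YLY22}. The online algorithm of \cite{KWSBD24} addresses a different problem, namely convergence to the population optimum for metrics of the confusion matrix.

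On the statistical side, the mean of the largest entries of a list is a conditional value at risk (CVaR), with the threshold formula of \cite{RU00,OT03}. Lee, Park and Shin \cite{LPS20} combine that formula with contraction to prove uniform convergence, and we follow them. The formula is applied to pAUC in \cite{ZLWWY22,SXYBH22}, the latter giving generalization bounds for the squared surrogate. Other Prec@$k$ surrogates are treated in \cite{KNJ15}. The order of the mini-batch bias of CVaR, which enters Theorem~\ref{thm:otb}, is known from \cite{LCDS20}. An online-to-batch conversion for learners that also output a threshold appears in \cite{SY21}.

\section{Problem Formulation}
The data are points $x_t\in\R^d$ with Euclidean norm $\|x_t\|\le1$ and labels $y_t\in\{-1,1\}$. Predictors $w$ lie in a convex set $\W\subseteq\R^d$. We write $\ell_t(w)$ for the loss on the first $t$ points, with $\ell_0=0$, and $t_+,t_-$ for the numbers of positives and negatives among them. For $0\le m\le n$, the \emph{top sum}
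\[
S_m(a_1,\dots,a_n)=\max_{A\subseteq[n],\,|A|=m}\ \sum_{i\in A}a_i
\]
adds the $m$ largest entries. We apply it pointwise to functions of $w$. It preserves convexity.

\medskip\noindent\textbf{Precision@$k$.} Fix $k\in(0,1]$, and let $m_t=\lceil kt\rceil$ and $z_i(w)=w^\top x_i-y_i$. The structural surrogate \cite{Joa05,KNJ14} is the maximum of
\[
\sum_{i\le t}(\bar y_i-y_i)w^\top x_i-\sum_{i\le t}y_i\bar y_i=\sum_{i\le t}\bar y_iz_i-\sum_{i\le t}y_iw^\top x_i
\]
over all $\bar y\in\{-1,1\}^t$ with exactly $m_t$ positive entries. That is,
\begin{equation}\label{eq:prec}
\ell_t(w)=2S_{m_t}(z_1,\dots,z_t)-\sum_{i\le t}\big(z_i+y_iw^\top x_i\big).
\end{equation}
Taking $m_t=t_+$ gives the surrogate for the precision-recall break-even point (PRBEP).

\medskip\noindent\textbf{Partial AUC.} Fix $\beta\in(0,1]$ and let $\phi(a)=(1-a)_+$, where $a_+=\max(a,0)$. The surrogate \cite{NA13,KNJ14} adds $f_{ij}(w)=\phi(w^\top x_i-w^\top x_j)$ over all positives $i$ and the $\lceil\beta t_-\rceil$ highest scoring negatives $j$. Since $\phi$ is non-increasing, these negatives give the largest values of $f_{ij}$ for every $i$. Hence, as in \cite[Appendix~H]{KNJ14},
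\begin{equation}\label{eq:pauc}
\ell_t(w)=\sum_{i\le t:\,y_i=1}S_{\lceil\beta t_-\rceil}\big(f_{ij}:j\le t,\ y_j=-1\big).
\end{equation}
Both \eqref{eq:prec} and \eqref{eq:pauc} are convex in $w$.

\section{Online Learning with Non-decomposable Loss Functions}
In round $t$ the learner chooses $w_t\in\W$, sees $(x_t,y_t)$, and pays $\cL_t(w_t)$, where $\cL_t=\ell_t-\ell_{t-1}$. This penalty need not be convex. The total regret against $w^*\in\W$ is
\[
\mathrm{Reg}(w^*)=\sum_{t=1}^T\cL_t(w_t)-\ell_T(w^*).
\]

\subsection{Low Regret Online Learning}
With parameter $\eta>0$, FTRL plays
\[
w_{t+1}=\arg\min_{w\in\W}F_t(w),\qquad F_t(w)=\ell_t(w)+\frac\eta2\|w\|^2,\qquad t\ge0.
\]
As in \cite{KNJ14}, the update presupposes that the minimizers exist. For the losses above this is automatic when $\W$ is closed and nonempty.

\begin{thm}\label{thm:ftrl}
Let each $\ell_t$ be convex and each $\cL_t$ be $G_t$-Lipschitz on $\W$, where $G_t>0$, and put $\Gamma=(\sum_{t\le T}G_t^2)^{1/2}$. For every $w^*\in\W$, FTRL satisfies
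\[
\mathrm{Reg}(w^*)\le\frac\eta2\|w^*\|^2+\frac{\Gamma^2}{2\eta}.
\]
In particular, for $D>0$, the choice $\eta=\Gamma/D$ gives $\mathrm{Reg}(w^*)\le D\Gamma$ whenever $\|w^*\|\le D$.
\end{thm}
The proof is in Appendix~\ref{app:ftrl}. Tuning with $D=\|w^*\|$, as is done in \cite{KNJ14}, gives their Theorem~1 without its factor $\sqrt2$. (For $w^*=0$ this tuning means always playing $0$, which has zero regret.) The Lipschitz constants come from the next lemma, whose bound does not grow with the length of the list.

\begin{lem}[Insertion Lemma]\label{lem:ins}
Let $f_1,\dots,f_n,f:\W\to\R$ be $L$-Lipschitz, let $0\le r\le n$, and let $m\in\{r,r+1\}$. Then $S_m(f_1,\dots,f_n,f)-S_r(f_1,\dots,f_n)$ is $2L$-Lipschitz.
\end{lem}
Appendix~\ref{app:ins} proves the lemma, and Appendix~\ref{app:inst} applies it to the two surrogates.

\begin{thm}\label{thm:inst}
For every stream and every $D>0$, FTRL tuned as in Theorem~\ref{thm:ftrl} satisfies the following for all $w^*\in\W$ with $\|w^*\|\le D$.
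\begin{enumerate}
\item[(a)] For Prec@$k$ and PRBEP, every $\cL_t$ is $6$-Lipschitz, and $\mathrm{Reg}(w^*)/T\le6D/\sqrt T$.
\item[(b)] For pAUC with $T_+,T_-\ge1$,
\[
\frac{\mathrm{Reg}(w^*)}{\beta T_+T_-}\le\frac{2D}\beta\sqrt{\frac1{T_+}+\frac4{T_-}}.
\]
\end{enumerate}
\end{thm}
Part (a) improves the constant $8$ of \cite[Lemma~10]{KNJ14}. Part (b) is their Theorem~3 with the constant made explicit. The factor $1/\beta$ cannot be removed. On the stream $(0,-1),(1,1)$ with $\W=[-1,1]$, FTRL pays $1$ and $w^*=1$ pays $0$, so the left side equals $1/\beta$.

\subsection{Online-to-batch Conversion}
Suppose now that i.i.d.\ points $\xi_1,\dots,\xi_T$ arrive in batches $Z_1,\dots,Z_N$ of size $s=T/N$. As in \cite[Appendix~E]{KNJ14}, let $\beta s$ be an integer. Consider a loss whose value on $n$ points, for $n$ a multiple of $s$, is
\[
S_{\beta n}\big(f_w(\xi_1),\dots,f_w(\xi_n)\big)+\sum_{i\le n}g_w(\xi_i),
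\]
where $f_w,g_w$ take values in $[0,B]$ and are convex in $w$. For bounded $\W$ this covers the pAUC setting of that appendix: negatives stream in, $f_w$ is the mean hinge loss against the stored positives, and $g_w=0$. It also covers \eqref{eq:prec}, with $\beta=k$, after adding a constant per point. The population risk is the convex function
\[
\cR(w)=c(w)+\E g_w,\qquad c(w)=\max\big\{\E[qf_w]:0\le q(\xi)\le1,\ \E q=\beta\big\}.
\]
The penalty $\cL_t$ is now the change in loss caused by $Z_t$, and the regret sums over the $N$ batches.

\begin{thm}\label{thm:otb}
Let any online learner choose each $w_t$ before seeing $Z_t$. Put $\bar w=\frac1N\sum_tw_t$ and $\gamma=1/(2\sqrt{\beta s})$. For each fixed $w^*\in\W$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
(1-\gamma)\cR(\bar w)\le\cR(w^*)+\frac{\mathrm{Reg}(w^*)}T+B\sqrt{\frac{8s\ln(2/\delta)}T}.
\]
\end{thm}
The proof is in Appendix~\ref{app:otb}. The form differs slightly from \cite[Theorem~4]{KNJ14}: the multiplicative factor is on the left, and there is no exponential remainder. For our two surrogates a batch penalty is a sum of $s$ one-point penalties, so FTRL has $\mathrm{Reg}(w^*)/T=O(\sqrt{s/T})$. Since $\cR\le2B$, taking $s$ of order $\sqrt T$ gives their excess risk rate $O(T^{-1/4})$.

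\section{Stochastic Gradient Methods for Non-decomposable Losses}
In this section $\W$ is closed and lies in the ball of radius $R$ about the origin. We write $\bar\ell(X,w)$ for a normalized loss on a set $X$ of $n$ labeled points. For Prec@$k$ we divide \eqref{eq:prec} by $n$. For pAUC we divide \eqref{eq:pauc} by $n_+\lceil\beta n_-\rceil$, and set the loss to $0$ if a class is absent.

\subsection{Single-pass Method with Mini-batches}
The method 1PMB of \cite{KNJ14} cuts a uniformly random ordering of $X$ into batches $X_1,\dots,X_{n/s}$ of size $s$, where $s$ divides $n$. In epoch $e$ it takes a projected subgradient step on $\bar\ell(X_e,\cdot)$ with step size $\eta/\sqrt e$. It returns the mean $\bar w$ of the points at which the subgradients were taken.

\subsection{Error Bounds}
The loss \emph{converges uniformly at rate} $\alpha(s,\delta)$ if a uniformly random $s$-subset $X'$ of $X$ satisfies $\sup_{w\in\W}|\bar\ell(X',w)-\bar\ell(X,w)|\le\alpha(s,\delta)$ with probability at least $1-\delta$.

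\begin{thm}[{\cite[Theorem~6]{KNJ14}}]\label{thm:erm}
Suppose $\bar\ell$ is convex, has bounded subgradients, and converges uniformly at rate $\alpha$. With probability at least $1-\delta$, the output of 1PMB satisfies, for all $w^*\in\W$,
\[
\bar\ell(X,\bar w)\le\bar\ell(X,w^*)+2\alpha(s,s\delta/n)+O\big(\sqrt{s/n}\big).
\]
\end{thm}
The original argument for this reduction is already short, and Appendix~\ref{app:erm} recalls it. The work lies in verifying its hypothesis.

\begin{thm}\label{thm:uc}
The following losses converge uniformly at rate $O\big(\sqrt{\ln(2/\delta)/s}\big)$.
\begin{enumerate}
\item[(a)] The Prec@$k$ surrogate, with a constant depending only on $R$.
\item[(b)] The pAUC surrogate with any convex, non-increasing, Lipschitz $\phi:\R\to\R_+$, with a constant depending only on $R,\phi,\beta$ and the class proportion $p=\min(n_+,n_-)/n>0$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:uc}. The sketch in \cite{KNJ14} also depends on $p$, through its assumption that a sample has $\Omega(s)$ points of each class.

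\appendix
\section{Proof of Theorem~\ref{thm:ftrl}}\label{app:ftrl}
Let $M_t=\inf_\W F_t$. Fix $w\in\W$ and put $r=\|w-w_t\|$. Since $w_t$ minimizes the $\eta$-strongly convex function $F_{t-1}$ over the convex set $\W$, we have $F_{t-1}(w)\ge M_{t-1}+\frac\eta2r^2$. Therefore
\[
F_t(w)=F_{t-1}(w)+\cL_t(w)\ge M_{t-1}+\frac\eta2r^2+\cL_t(w_t)-G_tr\ge M_{t-1}+\cL_t(w_t)-\frac{G_t^2}{2\eta}.
\]
Taking the infimum over $w$ gives $\cL_t(w_t)\le M_t-M_{t-1}+G_t^2/(2\eta)$. Sum over $t$, and use $M_0\ge0$ and $M_T\le F_T(w^*)$.\qed

\section{Proof of Lemma~\ref{lem:ins}}\label{app:ins}
The difference is $0$ if $m=0$, and it is $f$ if $m=n+1$. Otherwise write $S_j=S_j(f_1,\dots,f_n)$ and let
\[
\theta=\max_{A\subseteq[n],\,|A|=m}\ \min_{i\in A}f_i.
\]
This is the $m$-th largest of the $f_i$, so $S_m=S_{m-1}+\theta$. It is $L$-Lipschitz, because maxima and minima preserve a common Lipschitz constant. A choice of $m$ entries from the longer list either includes $f$ or excludes it, so
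\[
S_m(f_1,\dots,f_n,f)=\max(S_{m-1}+f,\ S_m)=S_{m-1}+\max(f,\theta)=S_m+\max(f-\theta,0).
\]
The difference is thus $\max(f,\theta)$ if $r=m-1$ and $\max(f-\theta,0)$ if $r=m$. Both are $2L$-Lipschitz.\qed

\section{Proof of Theorem~\ref{thm:inst}}\label{app:inst}
Each of the counts $\lceil kt\rceil$, $t_+$ and $\lceil\beta t_-\rceil$ increases by $0$ or $1$ in a round, as Lemma~\ref{lem:ins} requires.

\smallskip\noindent(a) By \eqref{eq:prec},
\[
\cL_t=2\big[S_{m_t}(z_1,\dots,z_t)-S_{m_{t-1}}(z_1,\dots,z_{t-1})\big]-z_t-y_tw^\top x_t.
\]
The $z_i$ are $1$-Lipschitz, so the bracket is $2$-Lipschitz and $\cL_t$ is $6$-Lipschitz. Apply Theorem~\ref{thm:ftrl} with $\Gamma=6\sqrt T$.

\smallskip\noindent(b) Each $f_{ij}$ is $2$-Lipschitz. A positive point adds one summand to \eqref{eq:pauc}. That summand is a maximum of sums of at most $T_-$ of the $f_{ij}$, so we may take $G_t=2T_-$. A negative point inserts one entry into each of at most $T_+$ top sums, so Lemma~\ref{lem:ins} allows $G_t=4T_+$. Apply Theorem~\ref{thm:ftrl} with $\Gamma^2=4T_+T_-^2+16T_-T_+^2$ and divide by $\beta T_+T_-$.\qed

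\section{Proof of Theorem~\ref{thm:otb}}\label{app:otb}
We first recall the threshold formula \cite{RU00,OT03}. For $1\le m\le n$,
\begin{equation}\label{eq:thr}
S_m(a_1,\dots,a_n)=\min_\theta\Big\{m\theta+\sum_i(a_i-\theta)_+\Big\},\qquad
c(w)=\min_\theta\big\{\beta\theta+\E(f_w-\theta)_+\big\}.
\end{equation}
In both cases ``$\le$'' follows from $qa\le q\theta+(a-\theta)_+$ for $q\in[0,1]$. For equality, let $\theta$ be the $m$-th largest entry or an upper $\beta$-quantile, respectively. Take $q=1$ above $\theta$ and $q=0$ below it, and put the remaining weight on ties. In particular, $\theta$ may be restricted to any closed interval containing the values.

Write $\ell(Z,w)$ for the loss on a single batch. The top $\beta s(t-1)$ old entries together with the top $\beta s$ new ones form an admissible choice of $\beta st$ entries. Hence
\begin{equation}\label{eq:super}
\cL_t(w)\ge\ell(Z_t,w).
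\end{equation}

Next fix $w$, let $q$ attain $c(w)$, and mark each point $\xi$ of a fresh batch $Z$ independently with probability $q(\xi)$. The number $K$ of marks is binomial with parameters $s,\beta$. Given the marks, $f_w$ has mean $c(w)/\beta$ at each marked point. Since $f_w\ge0$, the top sum is at least the sum over the first $\min(K,\beta s)$ marked points. Moreover,
\[
\E\min(K,\beta s)=\beta s-\tfrac12\E|K-\beta s|\ge\beta s-\tfrac12\sqrt{\beta s}=(1-\gamma)\beta s.
\]
As $g_w\ge0$, it follows that $\E\,\ell(Z,w)\ge(1-\gamma)s\,\cR(w)$.

We use the Azuma--Hoeffding inequality \cite{McD89}: for adapted $Y_1,\dots,Y_N\in[0,b]$ and $\lambda>0$, each of $\pm\sum_t(Y_t-\E[Y_t\mid\text{past}])$ exceeds $b\sqrt{N\lambda/2}$ with probability at most $e^{-\lambda}$. Take $\lambda=\ln(2/\delta)$ and $Y_t=\ell(Z_t,w_t)\in[0,2sB]$. By \eqref{eq:super} and the convexity of $\cR$, with probability at least $1-\delta/2$,
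\[
\sum_t\cL_t(w_t)\ge(1-\gamma)T\,\cR(\bar w)-B\sqrt{2sT\lambda}.
\]
Finally, let $\theta\in[0,B]$ attain $c(w^*)$ in \eqref{eq:thr}. Then $\ell_T(w^*)$ is at most the sum of the $T$ i.i.d.\ variables $\beta\theta+(f_{w^*}(\xi_i)-\theta)_++g_{w^*}(\xi_i)$, which lie in $[0,2B]$ and have mean $\cR(w^*)$. So $\ell_T(w^*)\le T\cR(w^*)+B\sqrt{2T\lambda}$ with probability at least $1-\delta/2$. Subtract and divide by $T$.\qed

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}
On a bounded closed convex set, projected subgradient descent with step sizes $\eta/\sqrt e$ has regret $O(\sqrt N)$ against any $N$ convex losses with bounded subgradients \cite{Zin03}. With $N=n/s$, this gives
\[
\frac1N\sum_e\bar\ell(X_e,w_e)\le\frac1N\sum_e\bar\ell(X_e,w^*)+O(N^{-1/2}).
\]
Each $X_e$ is a uniform $s$-subset of $X$. By a union bound, with probability at least $1-\delta$ we may replace every $X_e$ by $X$ at a cost of $\alpha(s,\delta/N)$ on each side. Jensen's inequality finishes the proof.\qed

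\section{Proof of Theorem~\ref{thm:uc}}\label{app:uc}
Let $P$ denote averaging over $n$ given points, and $Q$ averaging over a uniformly random $s$-subset of them. Put $\varepsilon(s,\delta)=\big(4+\sqrt{2\ln(2/\delta)}\big)/\sqrt s$.

\begin{lem}\label{lem:samp}
Let $v_1,\dots,v_n$ lie in a Euclidean unit ball. With probability at least $1-\delta$, for all vectors $u$ and all convex, monotone, $L$-Lipschitz $g:\R\to\R$,
\[
|(Q-P)g(u^\top v)|\le L\|u\|\,\varepsilon(s,\delta).
\]
\end{lem}
\begin{proof}
By scaling and reflection, assume that $L=1$, $\|u\|\le1$ and $g$ is non-decreasing. On $[-1,1]$ we have $g(a)=g(-1)+\int(a-\theta)_+\,d\mu(\theta)$, where $\mu([-1,\theta])$ is the right derivative of $g$ at $\theta$. The measure $\mu$ is nonnegative with mass at most $1$. It therefore suffices to show, for each fixed sign, that
\[
\Delta(Q)=\sup_{\|u\|\le1,\,|\theta|\le1}\pm(Q-P)(u^\top v-\theta)_+
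\]
exceeds $\varepsilon(s,\delta)$ with probability at most $\delta/2$.

Let $Q'$ average over $s$ independent draws $v'_i$ from $P$, and let $\sigma_i$ be independent uniform signs. For a bounded class $\mathcal F$ and a $1$-Lipschitz $\chi$, symmetrization and contraction \cite[Lemmas~26.2 and~26.9]{SB14} give $\E\sup_{f\in\mathcal F}(Q'-P)(\chi\circ f)\le\frac2s\E\sup_{f\in\mathcal F}\sum_i\sigma_if(v'_i)$. With $\chi(a)=\pm a_+$,
\[
\E\Delta(Q')\le\frac2s\Big(\E\Big\|\sum_i\sigma_iv'_i\Big\|+\E\Big|\sum_i\sigma_i\Big|\Big)\le\frac4{\sqrt s}.
\]
If a function $Y$ of $s$ independent variables moves by at most $b$ when one of them is changed, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2sb^2/8}$ \cite{McD89}. This applies to $\Delta(Q')$ with $b=2/s$.

To pass to $Q$ we use Hoeffding's comparison idea \cite{Hoe63}. Extend the set of distinct drawn indices to size $s$ by adding uniformly random unused indices, and let $Q$ average over the result. By symmetry this set is uniform and $\E[Q'\mid Q]=Q$. For $\lambda>0$ the function $e^{\lambda\Delta}$ is convex, so
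\[
\E e^{\lambda\Delta(Q)}\le\E e^{\lambda\Delta(Q')}\le\exp\Big(\frac{4\lambda}{\sqrt s}+\frac{\lambda^2}{2s}\Big).
\]
Apply Markov's inequality with $\lambda=\sqrt{2s\ln(2/\delta)}$.
\end{proof}

\subsection{Precision@$k$}
Write $z=w^\top x-y$. By \eqref{eq:prec} and \eqref{eq:thr},
\[
\bar\ell(X,w)=2\min_{|\theta|\le R+1}\Big\{\frac{\lceil kn\rceil}n\theta+P(z-\theta)_+\Big\}-P(z+yw^\top x).
\]
The sample loss has the same form with $s,Q$ in place of $n,P$. Both $z$ and $z+yw^\top x$ are linear forms of norm at most $\rho=\sqrt{6R^2+3}$ in the vector $v=(x,yx,y)/\sqrt3$, and $\|v\|\le1$. The two coefficients of $\theta$ lie in $[k,k+1/s]$. By Lemma~\ref{lem:samp}, with probability at least $1-\delta$ the losses differ by at most $3\rho\,\varepsilon(s,\delta)+2(R+1)/s$ for all $w$.\qed

\subsection{Partial AUC}
Let $\phi$ be $L$-Lipschitz and put $\varepsilon_0=\varepsilon(s,\delta/3)$. Both losses lie in $[0,\phi(-2R)]$. If $\varepsilon_0>p$, they therefore differ by at most $\phi(-2R)\varepsilon_0/p$, and we are done. Otherwise Lemma~\ref{lem:samp} with $v=y$ shows that the class counts of the sample satisfy $s_\pm\ge ps/2$ with probability at least $1-\delta/3$.

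Condition on such counts, and let $P_\pm,Q_\pm$ denote the averages within each class. The sample is uniform within each class. So with probability at least $1-2\delta/3$, the conclusion of Lemma~\ref{lem:samp} holds in both classes, with $v=x$ and $\varepsilon_\pm=\varepsilon(s_\pm,\delta/3)$. We work on this event.

Fix any $w\in\W$. Let $\psi_P(a)$ be the mean of the $\lceil\beta n_-\rceil$ largest values of $\phi(a-w^\top x)$ over the negatives in $X$, and define $\psi_Q$ likewise from the sample. The two losses are $P_+\psi_P(w^\top x)$ and $Q_+\psi_Q(w^\top x)$. The function $\psi_P$ is convex, non-increasing and $L$-Lipschitz, so
\[
|(P_+-Q_+)\psi_P(w^\top x)|\le LR\varepsilon_+.
\]

It remains to compare $\psi_P$ with $\psi_Q$. Put $b=\lceil\beta n_-\rceil/n_-$ and $b'=\lceil\beta s_-\rceil/s_-$, which both lie in $[\beta,\beta+1/s_-]$. By \eqref{eq:thr},
\[
\psi_P(a)=\min_{\phi(a+R)\le\theta\le\phi(a-R)}\Big\{\theta+\frac1bP_-\big(\phi(a-w^\top x)-\theta\big)_+\Big\},
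\]
and $\psi_Q$ has the same form with $b',Q_-$. The averaged function is convex, non-decreasing and $L$-Lipschitz in $w^\top x$, and its values lie in $[0,2LR]$. Since $|1/b-1/b'|\le1/(\beta^2s_-)$, for every $a$ we obtain
\[
|\psi_P(a)-\psi_Q(a)|\le\frac{LR\varepsilon_-}\beta+\frac{2LR}{\beta^2s_-}.
\]
Adding the two bounds and using $s_\pm\ge ps/2$ proves the claim.\qed

\end{document}
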